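# Optimal-Transport Ambiguity Reproduces Kullback–Leibler Context Shift in Factored Distributionally-Robust Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust offline policy learning models context shift either by a Kullback–Leibler (KL) ball or by an optimal-transport (OT) ball. We show that the second model, with a general cost, approximately contains the first. For $S$ equally likely contexts and a finite policy class $\Pi$, one random cost matrix reproduces the KL-robust value of every policy at every radius, with error $O(\sqrt{(1+\log|\Pi|)/S})$. The matrix is drawn without looking at the rewards or the policies. A lower bound shows that this rate is optimal, even among costs chosen with full knowledge of both. The cost can also be a metric: we prove that the 1-Wasserstein ball of a complete graph with exponential edge lengths reproduces KL-robust values. Finally, we ask how closely a transport ball can be nested between two KL balls around an arbitrary center $P^0$. The smallest possible gap between the two KL radii is the entropy deficit $\log S-H(P^0)$, up to an additive universal constant.

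## 1 Introduction

A policy learned from logged bandit data is often deployed on a population that differs from the logged one. Distributionally robust optimization (DRO) scores the policy by its worst value over a set of nearby populations. Some methods define this set by KL divergence (Si et al., 2020; Kallus et al., 2022; Mu et al., 2022), and others by a Wasserstein distance (Shen et al., 2024). The two choices are usually presented as alternatives.

Luong et al. (2026) recently developed a factored model, with separate sets for contexts and rewards, in which the transport cost is arbitrary. They give two reasons for this choice: transport can change the support, and the cost can express how severe each shift is. Their coverage condition, however, forces the nominal context distribution to have full support. For context shift, the case for transport therefore rests on what a cost can express.

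KL ambiguity appears to be out of its reach. A transport ball on a finite set is a polytope, whereas a KL ball is strictly convex. With positive off-diagonal costs, a small transport radius $\epsilon$ lowers a value by $O(\epsilon)$, whereas a small KL radius lowers it by order $\sqrt\epsilon$. Work that unifies the two models does so by enlarging the transport problem (Blanchet et al., 2023). This leads to our question: *Can an ordinary transport cost on the original context set reproduce KL-robust policy values, and with what accuracy?* We show that it can, and we determine the optimal accuracy.

### 1.1 Problem Setup

We use the notation of Luong et al. (2026). The context set $\mathcal X$ has $S\ge2$ elements, the action set $\mathcal A$ is finite, and $\Delta(\mathcal X)$ is the probability simplex. Logarithms are natural, and $H$ denotes Shannon entropy.

**Assumption 1 (Contexts and robust rewards).** The nominal distribution $P^0\in\Delta(\mathcal X)$ has full support. A reward table $q:\mathcal X\times\mathcal A\to[0,D]$ and a finite class $\Pi$ of stochastic policies are fixed independently of any random cost drawn below.

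The table may contain OT-robust rewards, KL-robust rewards, or pessimistic estimates of either. A policy enters the context problem only through
$$h_\pi(x):=\sum_a\pi_x(a)q(x,a)\in[0,D].$$

### 1.2 Transport and KL Objectives

**Assumption 2 (Transport costs).** A cost is a nonzero function $c:\mathcal X^2\to[0,\infty)$ with $c(x,x)=0$.

Let $\mathcal T_c(P)$ be the least expected cost of a coupling of $P^0$ and $P$, and let $\mathrm{KL}(P):=\sum_xP(x)\log(P(x)/P^0(x))$. The two ambiguity sets are
$$\mathcal U_c(\epsilon):=\{P:\mathcal T_c(P)\le\epsilon\},\qquad \mathcal U_{\rm KL}(\epsilon):=\{P:\mathrm{KL}(P)\le\epsilon\}.$$

**Definition 1 (Robust values and reproduction error).** For $\epsilon>0$, let $V^c_\epsilon(\pi)$ and $V^{\rm KL}_\epsilon(\pi)$ be the minima of $\mathbb E_P[h_\pi]$ over $\mathcal U_c(\epsilon)$ and $\mathcal U_{\rm KL}(\epsilon)$. The reproduction error of $c$ is
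$$\mathrm{Err}(c,\Pi):=\max_{\pi\in\Pi}\ \sup_{\epsilon>0}\ \big|V^c_\epsilon(\pi)-V^{\rm KL}_\epsilon(\pi)\big|.$$

For $h:\mathcal X\to\mathbb R$ and $\eta>0$, define the dual functions
$$F^c_\eta(h):=\sum_xP^0(x)\min_z\{h(z)+\eta c(x,z)\},\qquad F^{\rm KL}_\eta(h):=-\eta\log\sum_xP^0(x)e^{-h(x)/\eta}.$$
The following lemma is standard duality and is proved in Appendix A.1.

**Lemma 1 (Dual form of the error).** For every cost,
$$\mathrm{Err}(c,\Pi)=\max_{\pi\in\Pi}\sup_{\eta>0}\big|F^c_\eta(h_\pi)-F^{\rm KL}_\eta(h_\pi)\big|.$$

### 1.3 Contributions

**One cost for all radii.** Subsection 2.1 constructs a random cost that depends only on $P^0$. Theorem 1 bounds its error by $O(D\|P^0\|_2\sqrt{1+\log|\Pi|})$.

**KL ambiguity from a Wasserstein ball.** Subsection 2.2 considers the shortest-path metric of a randomly weighted complete graph. Proposition 2 gives an exact identity, valid for every $S$, between its Wasserstein dual and the KL dual. Theorem 2 turns this identity into an error bound.

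**Optimal rate.** Theorem 3 in Section 4 exhibits policy classes on which every cost has error $\Omega(D\sqrt{\log|\Pi|/S})$. Both constructions attain this rate on those classes.

**Nesting the ambiguity sets.** Section 5 asks for inclusions between the balls themselves. Theorem 4 determines the optimal radius gap for every $P^0$, up to an additive constant.

### 1.4 Related work

**Comparisons between transport and divergence.** Table 1 lists the closest results. Transport-entropy inequalities place a KL ball inside a Wasserstein ball (Bobkov and Götze, 1999), but give no reverse inclusion. Blanchet et al. (2023, Theorem 3.1) represent divergence-based DRO exactly as a transport problem. They append a likelihood-ratio coordinate, multiply the objective by it, and constrain its mean, so the resulting model falls outside Assumption 2. Sinkhorn DRO (Wang et al., 2021) and OT-regularized divergences (Birrell and Shen, 2026) also modify the discrepancy. We keep the space, the center and the objective, and choose only the cost.

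| Work | Transport problem | Relation to KL |
|---|---|---|
| Bobkov and Götze (1999) | Given metric | One inclusion |
| Blanchet et al. (2023) | On $\mathcal X\times\mathbb R_+$, with a moment constraint | Exact |
| Galichon and Salanié (2022) | From a continuous law on $\mathbb R^S$ to $\mathcal X$ | Exact |
| **Theorem 1** | Cost on $\mathcal X$ | Error $O(D\lVert P^0\rVert_2\sqrt{1+\log N})$ |
| **Theorem 2** | Metric on $\mathcal X$ | Error $O(D\sqrt{\log(2KN)/K})$ |
| **Theorem 3** | Any cost on $\mathcal X$ | Error $\Omega(D\sqrt{\log N/S})$ |
| **Theorem 4** | Best cost on $\mathcal X$ | Radius gap $\log S-H(P^0)+O(1)$ |

*Table 1: Representations of KL ambiguity by transport. Here $N$ is the number of policies and $K$ is defined in Theorem 2. Theorems 2 and 3 take $P^0$ uniform.*

**Random utility and random metrics.** Our first construction uses the classical Gumbel-max identity (McFadden, 1974), with the noise conditioned on the winner as in Maddison et al. (2014). Galichon and Salanié (2022) and Chiong et al. (2016) interpret entropy as an optimal transport value between a noise law and a choice set, and the latter discretize the noise for computation. Theorem 1 combines these ideas with the observation of Luong et al. (2026) that transport dual integrands are ordered in the multiplier.

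Our metric is the standard mean-field model of first-passage percolation. We use the growth process familiar from Janson (1999), and our identity resembles the Wald identities of epidemic theory (Ball, 1986). To our knowledge, the connection between this metric and KL ambiguity is new, as are Theorems 3 and 4.

## 2 Random Costs for KL Context Shift

By Lemma 1, it suffices to match the dual functions. We give two costs that do so exactly on average.

### 2.1 A Cost with Independent Rows

Draw independent standard exponential variables $G_x$ and $\xi_{xz}$ for $x\ne z$, and set
$$c^\star(x,x):=0,\qquad c^\star(x,z):=\log\Big(1+\frac{\xi_{xz}}{P^0(z)\,G_x}\Big).\tag{1}$$
This cost satisfies Assumption 2 almost surely. The next proposition is proved in Appendix A.2.

**Proposition 1 (Unbiased dual).** For every $h:\mathcal X\to\mathbb R$ and $\eta>0$,
$$\mathbb E\,F^{c^\star}_\eta(h)=F^{\rm KL}_\eta(h).$$

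### 2.2 From a Cost to a Metric

The cost (1) is asymmetric and need not satisfy the triangle inequality, but it suggests a metric. For uniform $P^0$ and large $S$, the number of other contexts within cost $t$ of $x$ is approximately Poisson with random mean $G_x(e^t-1)$. Together with $x$, they form a Yule process (Kendall, 1966), which is also how balls grow in the following model.

Give each unordered pair of contexts an independent exponential length with mean $S$. Let $d(x,z)$ be the length of the shortest path from $x$ to $z$. Then $d$ is a metric and $\mathcal U_d(\epsilon)$ is a 1-Wasserstein ball. Appendix B.1 proves the following identity directly.

**Proposition 2 (Exact exponential identity).** Let $P^0$ be uniform. For every $h:\mathcal X\to\mathbb R$ and $\eta>0$,
$$\mathbb E\exp\big(-F^d_\eta(h)/\eta\big)=\exp\big(-F^{\rm KL}_\eta(h)/\eta\big).$$

## 3 Accuracy Over Policies and Radii

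We now pass from averages to a single draw of the cost. The proofs are in Appendices A.3 and B.3.

**Theorem 1 (General cost).** Let $\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$,
$$\mathrm{Err}(c^\star,\Pi)\le D\,\|P^0\|_2\Big(4+\sqrt{\tfrac12\log(|\Pi|/\delta)}\Big),$$
where $\|P^0\|_2^2=\sum_xP^0(x)^2$.

**Theorem 2 (Wasserstein ball).** Let $\delta\in(0,1)$, and let Assumption 1 hold with $P^0$ uniform. Suppose every $h_\pi$ attains its minimum at $k\ge1$ or more contexts, and put $K:=k\log(eS/k)$. With probability at least $1-\delta$,
$$\mathrm{Err}(d,\Pi)\le13\,D\sqrt{\frac{\log(2K|\Pi|/\delta)}{K}}.$$

The choice $k=1$ is always allowed. The metric error therefore tends to zero in probability whenever $|\Pi|=S^{o(1)}$, with no condition on the rewards. When $k$ is proportional to $S$, the bound has order $D\sqrt{\log(S|\Pi|/\delta)/S}$.

**Consequences for policy learning.** At every radius, the KL-robust regret and the OT-robust regret of any $\widehat\pi\in\Pi$ differ by at most $2\,\mathrm{Err}(c,\Pi)$. This remains true when $\widehat\pi$ depends on the cost. A learner for either objective is thus a learner for the other, up to this additive term.

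**Remark 1 (Few contexts and empirical centers).** Splitting contexts into identical copies leaves KL-robust values unchanged and decreases $\|P^0\|_2$. In particular, one may treat $n$ logged records as $n$ equally likely contexts. The law of (1) then depends only on $n$, so the cost can be drawn before the data are seen. Conditionally on the data, Theorem 1 applies to the pessimistic reward table of Luong et al. (2026). The empirical KL objective and the record-level transport objective then differ by $O(D\sqrt{\log(e|\Pi|/\delta)/n})$, the usual order of sampling error.

**Remark 2 (Infinite classes).** Both robust values are 1-Lipschitz in $\|h_\pi\|_\infty$. Either theorem can therefore be applied to a $\gamma$-net of the functions $h_\pi$, at an extra error of $2\gamma$. For example, suppose these functions are constant on $m$ groups of at least $k$ contexts each. A grid of $(S+1)^m$ such functions covers all of them with $\gamma=D/S$.

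**Remark 3 (The reward layer is different).** A reward cost is shared by cells with different nominal laws, and this rules out an analogous result. Let $\ell(Q)$ be the nominal mean minus the OT-robust mean, for any fixed reward cost and radius. Let $Q=\frac12(\delta_0+\delta_D)$. A feasible plan from $Q$ that sends the atom at $D$ to a law $R$ lowers the mean by at most $\frac12(D-\mathbb E_RY)$. The law $\frac12\delta_D+\frac12R$ is then feasible from $\delta_D$ and loses exactly that amount. Hence $\ell(\delta_D)\ge\ell(Q)$. The KL loss is zero at $\delta_D$ and positive at $Q$, so one of the two robust means is wrong by at least half the KL loss at $Q$.

## 4 Lower Bound

A cost tailored to the rewards and policies might be expected to outperform a random one. The next theorem shows that, in the worst case, it gains at most a constant factor. To resemble KL, a cost must let many contexts move cheaply to their nearest neighbors. It then responds to correlation between neighboring rewards, which KL ignores. The proof is in Appendix C.

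**Theorem 3 (Lower bound).** There is a universal constant $S_0$ such that the following holds for $S\ge S_0$ and every integer $N$ with $S^4\le N\le2^S$. Let $P^0$ be uniform, let $\mathcal A=\{0,1\}$, and let $q(x,a)=a\bar q$ with $0<\bar q\le D$. There is a class $\Pi$ of at most $N$ deterministic policies, each choosing action $0$ on at least $S/4$ contexts, such that every cost satisfies
$$\mathrm{Err}(c,\Pi)\ge10^{-6}\,\bar q\,\sqrt{\frac{\log N}{S}}.$$

The value $\bar q=D/2$ arises from deterministic rewards $0$ and $D$, with absolute reward cost and reward radius $D/2$. Theorem 2 applies to this class with $k=\lceil S/4\rceil$. For fixed $\delta$, the lower bound therefore matches both upper bounds up to constants.

## 5 Nesting the Ambiguity Sets

The preceding results concern a prescribed family of policies. A comparison that holds for all rewards and policies at once requires inclusions between the balls.

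**Definition 2 (Radius gap).** Let $\mathrm{Gap}(P^0)$ be the infimum of all $g\ge0$ with the following property. For every $\epsilon>0$, there are a cost $c$ and a radius $\epsilon'>0$ such that
$$\mathcal U_{\rm KL}(\epsilon)\subseteq\mathcal U_c(\epsilon')\subseteq\mathcal U_{\rm KL}(\epsilon+g).$$

These inclusions give $V^{\rm KL}_{\epsilon+g}(\pi)\le V^c_{\epsilon'}(\pi)\le V^{\rm KL}_\epsilon(\pi)$, even for rewards chosen after the cost.

**Theorem 4 (Optimal radius gap).** For every $P^0$ with full support,
$$\log S-H(P^0)-\log2\ \le\ \mathrm{Gap}(P^0)\ \le\ \log S-H(P^0)+7.$$
The upper bound is attained at all radii by a single cost, which satisfies
$$-1-\log7\ \le\ \mathcal T_c(P)-\mathrm{KL}(P)\ \le\ \log S-H(P^0)+\log30\qquad\forall P\in\Delta(\mathcal X).\tag{2}$$

The proof is in Appendix D. At a uniform center, KL divergence ranges over $[0,\log S]$, yet it stays within a universal constant of one transport discrepancy.

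The two notions of approximation can differ sharply. Suppose half the mass is spread evenly over $\sqrt S$ contexts and half over the rest. For a bounded number of policies, Theorem 1 gives error $O(DS^{-1/4})$. The radius gap is nevertheless $\frac14\log S+O(1)$.

## 6 Conclusion

The freedom to choose a context cost is enough to reproduce KL-robust policy values, and a 1-Wasserstein ball already does so under a random metric. We found the optimal worst-case accuracy over finite policy classes. We also showed that the entropy deficit of the center determines how closely the balls can be nested.

Two refinements remain open. We do not know the best rate for metrics when $k$ is small. Theorem 3 concerns one cost used at all radii, and does not give the optimal rate at a single prescribed radius.

# Appendix

Appendix A treats duality and the cost (1), and Appendix B treats the metric. Appendices C and D prove Theorems 3 and 4.

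## A Duality and the Cost with Independent Rows

### A.1 Dual form of the error (Lemma 1)

Minimizing a coupling row by row, and using the Gibbs variational formula, gives
$$F^c_\eta(h)=\min_P\{\mathbb E_Ph+\eta\mathcal T_c(P)\},\qquad F^{\rm KL}_\eta(h)=\min_P\{\mathbb E_Ph+\eta\,\mathrm{KL}(P)\}.\tag{3}$$
Both discrepancies are convex, bounded on the simplex, and zero at $P^0$. Hence each $F_\eta$ is nondecreasing in $\eta$, lies in $[\min h,\mathbb E_{P^0}h]$, and tends to $\min h$ as $\eta\downarrow0$. For either model,
$$V_\epsilon=\sup_{\eta>0}\{F_\eta-\eta\epsilon\},\qquad F_\eta=\inf_{\epsilon>0}\{V_\epsilon+\eta\epsilon\}.$$
The first identity is Lagrange duality, with $P^0$ strictly feasible. The second follows directly from (3). Each bounds one of the two uniform distances by the other. ∎

### A.2 Unbiased dual (Proposition 1)

Let $E_z$ be independent exponential variables with rates $P^0(z)$. Write $G=\min_zE_z$, and let $X$ be the minimizer. Then $X\sim P^0$, and $G$ is standard exponential and independent of $X$. Given $(X,G)$, the overshoots $E_z-G$ for $z\ne X$ are independent exponentials with rates $P^0(z)$.

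Thus, given $X=x$, the vector $(\log(E_z/G))_z$ has the law of row $x$ of (1). Consequently,
$$\mathbb EF^{c^\star}_\eta(h)=\eta\,\mathbb E\log\min_z\{e^{h(z)/\eta}E_z\}-\eta\,\mathbb E\log G.$$
The minimum is exponential with rate $r=\sum_zP^0(z)e^{-h(z)/\eta}$, so it has the law of $G/r$. The right-hand side therefore equals $-\eta\log r$. ∎

### A.3 General cost (Theorem 1)

Fix $h=h_\pi$, and put
$$s_x(\eta):=\min_z\{h(z)+\eta c^\star(x,z)\}.$$
These random functions are independent across $x$. They take values in $[0,D]$ and are continuous and nondecreasing in $\eta$. By Proposition 1,
$$W:=\sup_\eta|F^{c^\star}_\eta(h)-F^{\rm KL}_\eta(h)|=\sup_\eta\Big|\sum_xP^0(x)\big(s_x(\eta)-\mathbb Es_x(\eta)\big)\Big|.$$
The supremum may be taken over rational $\eta$.

**Step 1: bound the mean.** Let $\sigma_x$ be independent uniform signs. Symmetrization and the layer-cake formula give
$$\mathbb EW\le2\int_0^D\mathbb E\sup_\eta\Big|\sum_x\sigma_xP^0(x)\mathbf 1\{s_x(\eta)>r\}\Big|\,dr.$$
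Given the cost and $r$, the sets $\{x:s_x(\eta)>r\}$ are nested. They are therefore initial segments of one ordering of $\mathcal X$, which does not depend on the signs. Doob's $L^2$ inequality bounds the expected largest absolute partial sum by $2\|P^0\|_2$. Hence $\mathbb EW\le4D\|P^0\|_2$.

**Step 2: concentrate and sum over policies.** Resampling row $x$ changes $W$ by at most $DP^0(x)$. McDiarmid's inequality gives
$$\mathbb P(W>\mathbb EW+t)\le\exp\big(-2t^2/(D^2\|P^0\|_2^2)\big).$$
Choose $t$ to make the right-hand side $\delta/|\Pi|$. A union bound and Lemma 1 finish the proof. ∎

## B The Random Metric

Throughout this appendix, $P^0$ is uniform. Fix $U>0$ and $u:\mathcal X\to[0,U]$ with $\min u=0$. Define
$$\tau_x:=\min_z\{u(z)+d(x,z)\},\qquad\bar\tau:=\frac1S\sum_x\tau_x,\qquad Z_0:=\sum_xe^{-u(x)},$$
and put $b:=\min\{1,U\}$ and $Y:=\bar\tau-\log(S/Z_0)$. When $u=(h-\min h)/\eta$,
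$$F^d_\eta(h)-F^{\rm KL}_\eta(h)=\eta Y.\tag{4}$$

### B.1 Exact exponential identity (Proposition 2)

**Lemma 2 (Supermartingale bound).** Let $\lambda\in\mathbb R$, and let $\varphi$ be positive and continuously differentiable on $[Z_0,\infty)$. Suppose
$$\varphi(Z+j)\le\varphi(Z)(1+\lambda j/Z)\qquad\text{for all }Z\ge Z_0,\ 0\le j\le b.\tag{5}$$
Then $\mathbb Ee^{-\lambda\bar\tau}\le\varphi(Z_0)/\varphi(S)$. Equality holds for $\varphi(Z)=Z$ and $\lambda=1$.

*Proof.* Let $I_t=\{x:\tau_x\le t\}$ and $i_t=|I_t|/S$. Start traversing an edge at unit speed when its first endpoint enters $I_t$. By memorylessness, the remaining lengths of the edges leaving $I_t$ are independent exponentials with rate $1/S$. Thus a context $x\notin I_t$ enters at rate $i_t$, and it enters at time $u(x)$ if it has not done so earlier. In particular, $I_U=\mathcal X$. The process $A_t:=\int_0^t(1-i_s)\,ds$ satisfies $A_U=\bar\tau$.

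Put $y_x(t)=1$ for $x\in I_t$ and $y_x(t)=e^{t-u(x)}$ otherwise. The process $Z_t:=\sum_xy_x(t)$ increases from $Z_0$ to $Z_U=S$. An entry at time $u(x)$ causes no jump. An earlier entry causes a jump of size $1-y_x\le1-e^{-U}\le b$.

Condition (5) implies $\varphi'(Z)\le\lambda\varphi(Z)/Z$. The drift of $\varphi(Z_t)$ is therefore
$$\sum_{x\notin I_t}\Big[y_x\varphi'(Z_t)+i_t\big(\varphi(Z_t+1-y_x)-\varphi(Z_t)\big)\Big]\le\frac{\lambda\varphi(Z_t)}{Z_t}\sum_{x\notin I_t}\big[(1-i_t)y_x+i_t\big].$$
The last sum equals
$$(1-i_t)(Z_t-Si_t)+S(1-i_t)i_t=(1-i_t)Z_t.$$
Apply Dynkin's formula between consecutive values of $u$. It shows that $\varphi(Z_t)e^{-\lambda A_t}$ is a bounded supermartingale on $[0,U]$. It is a martingale when (5) is an equality, as it is for $\varphi(Z)=Z$ and $\lambda=1$. Comparing times $0$ and $U$ proves the lemma. ∎

The equality case says that $\mathbb Ee^{-Y}=1$. By (4), this is Proposition 2.

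### B.2 Concentration at one multiplier

**Lemma 3.** For $L\ge1$, with probability at least $1-2e^{-L}$,
$$|Y|\le8b\max\{\sqrt{L/Z_0},\,L/Z_0\}.$$

*Proof.* We have $Z_0\ge1$. Since $Z_0\ge Se^{-U}$, we also have $1/Z_0-1/S\le b/Z_0$.

**Step 1: the lower tail.** For $\lambda>0$, take $\varphi(Z)=(Z+\lambda b)^\lambda$. Condition (5) holds because
$$\frac{\varphi(Z+j)}{\varphi(Z)}\le\exp\Big(\frac{\lambda j}{Z+\lambda j}\Big)\le1+\frac{\lambda j}Z,$$
using $v/(1+v)\le\log(1+v)$. Lemma 2 gives
$$\mathbb Ee^{-\lambda Y}\le\Big(\frac{1+\lambda b/Z_0}{1+\lambda b/S}\Big)^\lambda\le e^{\lambda^2b^2/Z_0}.$$
With $\lambda=\sqrt{LZ_0}/b$, Markov's inequality yields $\mathbb P(Y<-2b\sqrt{L/Z_0})\le e^{-L}$.

**Step 2: the upper tail when $Z_0\ge2b$.** Set $\theta=b^{-1}\min\{\sqrt{LZ_0},Z_0/2\}$, so that $\theta\ge1$. Take $\lambda=-\theta$ and $\varphi(Z)=(Z-\theta b)^{-\theta}$. By Bernoulli's inequality,
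$$\frac{\varphi(Z+j)}{\varphi(Z)}\le\Big(1+\frac{\theta j}{Z-\theta b}\Big)^{-1}=1-\frac{\theta j}{Z-\theta b+\theta j}\le1-\frac{\theta j}Z.$$
Hence
$$\mathbb Ee^{\theta Y}\le\Big(\frac{1-\theta b/S}{1-\theta b/Z_0}\Big)^\theta\le e^{2\theta^2b^2/Z_0}\le e^{2L}.$$
It follows that $\mathbb P(Y>3L/\theta)\le e^{-L}$, where $3L/\theta=3b\max\{\sqrt{L/Z_0},2L/Z_0\}$.

**Step 3: the upper tail when $Z_0<2b$.** Take $\lambda=-1/2$ and $\varphi(Z)=(Z-3/4)^{-1/2}$. For $Z\ge1$ and $0\le j\le1$,
$$\Big(\frac{\varphi(Z+j)}{\varphi(Z)}\Big)^2=1-\frac j{Z-3/4+j}\le1-\frac j{Z+j/4}\le\Big(1-\frac j{2Z}\Big)^2.$$
Thus $\mathbb Ee^{Y/2}\le(1-3/(4Z_0))^{-1/2}\le2$. It follows that $\mathbb P(Y>4L)\le2e^{-2L}\le e^{-L}$, and in this case $4L\le8bL/Z_0$. ∎

### B.3 Wasserstein ball (Theorem 2)

By scaling, assume $D=1$. Put $L=\log(2K|\Pi|/\delta)$, which exceeds $1$ because $K\ge\log(2e)$. We may assume $2L\le K$, since otherwise the claimed bound exceeds $1$. Constant functions contribute no error, so fix a nonconstant $h=h_\pi$.

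**Step 1: a bound independent of the multiplier.** Take $u=(h-\min h)/\eta$ and $U=1/\eta$. Write $\bar U=\max\{1,U\}$ and $\ell=\log(S/k)$. Then $\eta b=1/\bar U$ and $Z_0\ge k\max\{1,e^{\ell-U}\}$. We claim that
$$\bar UZ_0\ge k\max\{1,\ell\}\ge K/2.$$
This is immediate if $U\ge\ell$. If $U<\ell$, it follows from $\bar Ue^{\ell-U}\ge\bar U(1+\ell-U)\ge\max\{1,\ell\}$. By (4) and Lemma 3, for each fixed $\eta$,
$$\mathbb P\Big(|F^d_\eta(h)-F^{\rm KL}_\eta(h)|>8\sqrt{2L/K}\Big)\le2e^{-L}.\tag{6}$$

**Step 2: all multipliers and policies.** The function $F^{\rm KL}_\eta(h)$ increases continuously from $\min h$ to $\mathbb E_{P^0}h$. Let $J=\lceil\sqrt K\rceil$, and choose $J-1\le K$ multipliers whose values divide this range into $J$ equal parts. The function $F^d_\eta(h)$ is nondecreasing and stays in the same closed range. Its error at any $\eta$ is therefore at most its largest error at the chosen multipliers, plus $1/J$.

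Apply (6) at these multipliers for every policy. With probability at least $1-2K|\Pi|e^{-L}=1-\delta$, Lemma 1 gives
$$\mathrm{Err}(d,\Pi)\le8\sqrt{2L/K}+K^{-1/2}\le13\sqrt{L/K}.\qquad∎$$

## C Proof of the Lower Bound (Theorem 3)

We first show that any fixed cost errs on a random policy with probability that is not too small. A union bound then produces one class on which every cost errs.

By scaling, take $\bar q=1$. Set $\alpha=10^{-3}\sqrt{\log N/S}$. Then $\alpha\le10^{-3}$, and $1/S\le10^{-3}\alpha$ for large $S$.

### C.1 Step 1: Duals of deterministic policies

Identify a policy with the set $T$ on which it chooses action $1$, so that $h_\pi=\mathbf 1_T$. At $\eta=1$,
$$F^{\rm KL}_1(\mathbf 1_T)=\psi(|T|/S),\qquad\psi(t):=-\log\big(1-(1-e^{-1})t\big).$$
On $[0,1]$ we have $0\le\psi''\le3$. Direct evaluation gives $\psi(1/2)-2\psi(1/4)>0.0358$.

Fix a nonnegative matrix $c$ with zero diagonal. Let $X$ be uniform on $\mathcal X$ and let $\rho$ be independent and uniform on $[0,1]$. Define the random ball $B=\{z:c(X,z)\le\rho\}$, which contains $X$. Then
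$$F^c_1(\mathbf 1_T)=\frac1S\sum_x\min\Big\{1,\min_{z\notin T}c(x,z)\Big\}=\mathbb P(B\subseteq T).\tag{7}$$
Write $e_c(T):=F^c_1(\mathbf 1_T)-\psi(|T|/S)\in[-1,1]$.

### C.2 Step 2: An accurate cost has small nontrivial balls

Let $\mathbb Q_s$ include each context in $T$ independently with probability $s$. In Steps 2 and 3, suppose that
$$\mathbb E_{\mathbb Q_s}|e_c(T)|<\alpha/200\qquad\text{for }s\in\{1/4,1/2\}.\tag{8}$$
Under $\mathbb Q_s$, the mean of (7) is $\Phi(s):=\mathbb E\,s^{|B|}$. The mean of $\psi(|T|/S)$ is within $3/(8S)$ of $\psi(s)$. Hence $|\Phi(s)-\psi(s)|\le0.006\alpha$ for both values of $s$. Singletons contribute nothing to $\Phi(1/2)-2\Phi(1/4)$, so
$$w:=\mathbb E\big[2^{-|B|}\mathbf 1\{|B|\ge2\}\big]\ge\Phi(1/2)-2\Phi(1/4)\ge0.035.$$

### C.3 Step 3: Correlating nearest neighbors

Let $\nu(x)$ minimize $c(x,z)$ over $z\ne x$. If $|B|\ge2$, then $B$ contains both $X$ and $\nu(X)$. Let $w_x$ be the contribution of the event $X=x$ to $w$.

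The cycles of $\nu$ are disjoint and have length at least two. Remove from each cycle a context with smallest $w_x$, and let $\mathcal L$ be the set of all remaining contexts. Then $\sum_{x\in\mathcal L}w_x\ge w/2$. The edges $\{x,\nu(x)\}$ for $x\in\mathcal L$ are distinct and form a forest.

Put $\sigma_x=2\cdot\mathbf 1_T(x)-1$ and
$$\Lambda:=\prod_{x\in\mathcal L}(1+\alpha\sigma_x\sigma_{\nu(x)}).$$
Under $\mathbb Q_{1/2}$, the sign products along the edges of a forest are independent uniform signs. Thus $\Lambda$ is the density of a probability law $\widetilde{\mathbb Q}$, and $\mathbb E_{\mathbb Q_{1/2}}\Lambda^2\le e^{S\alpha^2}$.

For a fixed set $B$,
$$\widetilde{\mathbb Q}(B\subseteq T)=2^{-|B|}\,\mathbb E_{\mathbb Q_{1/2}}\Big[\Lambda\prod_{z\in B}(1+\sigma_z)\Big].$$
Every term in the expanded product has nonnegative expectation. The expectation is therefore at least $1$, and at least $1+\alpha$ if $B$ contains a forest edge. Averaging over $B$ gives
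$$\mathbb E_{\widetilde{\mathbb Q}}F^c_1(\mathbf 1_T)\ge\Phi(1/2)+\alpha w/2\ge\psi(1/2)+0.0115\alpha.$$

Under $\widetilde{\mathbb Q}$, each sign has mean zero. Signs at forest distance $j$ have correlation $\alpha^j$, and signs in different trees are uncorrelated. Hence $\operatorname{Var}(|T|/S)\le\frac14(3/S+\alpha^2)$, and
$$\mathbb E_{\widetilde{\mathbb Q}}\psi(|T|/S)\le\psi(1/2)+\tfrac38(3/S+\alpha^2)\le\psi(1/2)+0.0015\alpha.$$
Thus (8) implies $\mathbb E_{\widetilde{\mathbb Q}}e_c(T)\ge\alpha/100$.

### C.4 Step 4: One class for all costs

By Steps 2 and 3, $\mathbb E|e_c|\ge\alpha/200$ under at least one of $\mathbb Q_{1/4}$, $\mathbb Q_{1/2}$ and $\widetilde{\mathbb Q}$. Since $|e_c|\le1$, that law gives probability at least $\alpha/400$ to
$$\mathcal E_c:=\{T:|e_c(T)|\ge\alpha/400\}.$$
Cauchy–Schwarz gives $\widetilde{\mathbb Q}(\mathcal E_c)^2\le e^{S\alpha^2}\mathbb Q_{1/2}(\mathcal E_c)$. In all three cases, the mixture $\mathbb Q=\frac12(\mathbb Q_{1/4}+\mathbb Q_{1/2})$, which does not depend on $c$, satisfies
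$$\mathbb Q(\mathcal E_c)\ge p:=\tfrac12(\alpha/400)^2N^{-10^{-6}}.$$
By Hoeffding's inequality, $\mathbb Q(|T|>3S/4)\le e^{-S/8}$. This is at most $p/2$ for large $S$, because $N\le2^S$.

Draw $N$ independent sets from $\mathbb Q$, and let $\Pi$ consist of those with $|T|\le3S/4$. The probability that $\Pi$ misses $\mathcal E_c$ is at most $e^{-Np/2}$. There are at most $(S+1)^{S^2}$ zero-diagonal matrices with entries in $\{0,1/S,\dots,1\}$. Since $N\ge S^4$, we have $Np/2\ge S^{5/2}>S^2\log(S+1)$ for large $S$. Some realization of $\Pi$ therefore meets $\mathcal E_c$ for all these matrices.

For an arbitrary cost, truncate its entries at $1$ and round them down to this grid. By (7), this changes $e_c$ by at most $1/S$. Lemma 1 now gives
$$\mathrm{Err}(c,\Pi)\ge\frac\alpha{400}-\frac1S\ge10^{-3}\alpha.\qquad∎$$

## D Proof of the Optimal Radius Gap (Theorem 4)

### D.1 Step 1: The lower bound

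The bound is trivial for uniform $P^0$. Otherwise, let $P^{\rm u}$ be the uniform distribution and take $\epsilon=\mathrm{KL}(P^{\rm u})>0$. Write $\chi(P)=-\sum_zP(z)\log P^0(z)$. This function is linear, and $\mathrm{KL}(P)=\chi(P)-H(P)$.

Suppose $\mathcal U_{\rm KL}(\epsilon)\subseteq\mathcal U_c(\epsilon')$. Consider the polytope of couplings with first marginal $P^0$ and cost at most $\epsilon'$. Choose a vertex $\gamma$ whose second marginal $P$ maximizes $\chi$. Then $P\in\mathcal U_c(\epsilon')$ and $\chi(P)\ge\chi(P^{\rm u})$.

Apart from nonnegativity, the polytope has $S+1$ constraints, so $\gamma$ has at most $S+1$ positive entries. Every row has positive mass. Hence at most one row has two positive entries, and all others have one. It follows that $H(P)\le H(\gamma)\le H(P^0)+\log2$, and
$$\mathrm{KL}(P)\ge\chi(P^{\rm u})-H(P^0)-\log2=\epsilon+\log S-H(P^0)-\log2.$$
This proves the lower bound.

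### D.2 Step 2: Choosing the cost

We show that there is a positive array $(\xi_{xz})_{x,z\in\mathcal X}$ with two properties:

1. For every $z$ and $t>0$, $\ P^0\{x:P^0(x)\le t,\ \xi_{xz}\le t\}\le6t$.
2. For all nonnegative integers $(n_z)$ with sum $S$, $\ \sum_x\min_{z:n_z>0}\xi_{xz}/n_z\le6$.

Draw the entries as independent standard exponentials. The mass in property 1 has mean at most $t$ and variance at most $t\sum_{x:P^0(x)\le t}P^0(x)^2$. By Chebyshev's inequality, the probability that it exceeds $3t$ for some $t\in\{2^j:j\in\mathbb Z\}$ is at most
$$\frac14\sum_xP^0(x)^2\sum_{j:\,2^j\ge P^0(x)}2^{-j}\le\frac12.$$
Rounding $t$ up to a power of two shows that each column has property 1 with probability at least $1/2$. The columns are independent, so all of them have it with probability at least $2^{-S}$.

For fixed $(n_z)$, the variables $S\min_z\xi_{xz}/n_z$ are independent standard exponentials. A Chernoff bound with parameter $1/2$ shows that their sum exceeds $6S$ with probability at most $2^Se^{-3S}$. There are $\binom{2S-1}{S}\le4^S$ choices of $(n_z)$. Property 2 therefore fails with probability at most $(8e^{-3})^S<2^{-S}$.

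Hence some array has both properties. Fix one, and define
$$m(x,z):=P^0(z)+\big(P^0(x)+\xi_{xz}\big)\mathbf 1\{x\ne z\},\qquad c(x,z):=\log\frac{m(x,z)}{P^0(z)}.$$
This cost satisfies Assumption 2.

### D.3 Step 3: Bounding transport from below

Property 1 gives $P^0\{x:m(x,z)\le t\}\le7t$, because the context $x=z$ adds mass at most $t$.

Let $\gamma$ couple $P^0$ and $P$, and fix $z$. Order the contexts $x_1,x_2,\dots$ by increasing $m(\cdot,z)$, and put $s_j=\sum_{i\le j}\gamma(x_i,z)$. Since $\gamma(x,z)\le P^0(x)$, we have $s_j\le7m(x_j,z)$. Therefore
$$\sum_x\gamma(x,z)\log m(x,z)\ge\int_0^{P(z)}\log(s/7)\,ds=P(z)\big(\log P(z)-1-\log7\big).$$
Subtract $P(z)\log P^0(z)$ and sum over $z$. This proves the first inequality in (2).

### D.4 Step 4: Bounding transport from above

Fix $h:\mathcal X\to\mathbb R$, and let $R$ be the probability vector proportional to $P^0e^{-h}$. Then
$$F^c_1(h)-F^{\rm KL}_1(h)=\sum_xP^0(x)\log M_x,\qquad M_x:=\min_z\frac{m(x,z)}{R(z)}.$$

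The set $\mathcal Z=\{z:R(z)\ge P^0(z)/2\}$ has $R$-mass at least $1/2$. Thus $\sum_{z\in\mathcal Z}\lfloor4SR(z)\rfloor\ge S$. We may therefore choose nonnegative integers $n_z\le4SR(z)$, supported on $\mathcal Z$, with sum $S$. Whenever $n_z\ge1$,
$$\frac{m(x,z)}{R(z)}\le2+4SP^0(x)+4S\,\frac{\xi_{xz}}{n_z}.$$
Property 2 gives $\sum_xM_x\le2S+4S+24S=30S$. By Jensen's inequality,
$$\sum_xP^0(x)\log M_x=\sum_xP^0(x)\log\frac{M_x}{P^0(x)}-H(P^0)\le\log(30S)-H(P^0).$$

Kantorovich duality states that $\mathcal T_c(P)=\sup_h\{F^c_1(h)-\mathbb E_Ph\}$. By (3), $F^{\rm KL}_1(h)-\mathbb E_Ph\le\mathrm{KL}(P)$. Together with the preceding bound, these give the second inequality in (2).

Finally, set $\epsilon'=\epsilon+\log(30S)-H(P^0)$. By (2), the inclusions of Definition 2 hold with
$$g=\log S-H(P^0)+1+\log210<\log S-H(P^0)+7.\qquad∎$$
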